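# Solving Nonconvex Hamilton–Jacobi Equations from Noisy Samples: Path Stability, Fractional Scaling Law and Worst-Case Minimax Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a first-order Hamilton–Jacobi equation on $[0,1]\times\mathbb T^d$ can be solved from $n$ random samples of its $\beta$-Hölder source, observed with Gaussian noise. The terminal datum is known and $\min\{\beta,1\}$-Hölder. The Hamiltonian is known and need not be convex. It satisfies the usual Lipschitz condition in space, and its momentum gradient is bounded and $\alpha$-Hölder. We construct an estimator with uniform error of order

$$n^{-\frac{\beta}{2\beta+d+\kappa^*}},\qquad \kappa^*=\min\Big\{1,\frac{2+2\alpha(1-\beta)_+}{2+\alpha}\Big\}.$$

A fixed Hamiltonian $H(p)$ with a fixed nonsmooth terminal datum shows that this rate is optimal, up to a constant for $d\ge4$ and up to logarithms for $d=2,3$. For $\alpha=1$ and $\beta\ge1$, time therefore counts as two thirds of a dimension in the worst case, while for convex Hamiltonians it counts as at most one half. For the quadratic saddle Hamiltonian, with $\beta\ge1$ and a suitable Lipschitz datum, it counts as $2/3-O(d^{-3})$, and as at least $3/5$ when $d\ge4$.

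## 1. Introduction

A learning-based PDE solver sees its equation through finitely many samples, so its accuracy has a statistical limit. Lu, Chen, Lu, Ying and Blanchet [1] identified this limit for a linear elliptic equation whose right-hand side is observed with noise at random points. In the energy norm, their exponent is better than that of regression, because the solution depends on the right-hand side only through a weak norm. Their analysis of solvers rests on a strongly convex objective.

Many equations for which such solvers are built have neither linearity nor convexity. A central example is the Hamilton–Jacobi–Isaacs equation of a zero-sum differential game [8], whose right-hand side is the running payoff. The comparison principle bounds the error of an approximate solution by its residual. Making the residual small amounts to estimating a function of $d+1$ variables, so this argument cannot improve on the regression exponent $\beta/(2\beta+d+1)$ [18]. We ask:

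> *How many samples does a Hamilton–Jacobi equation require when no convexity is available, and does a game require more than a control problem?*

The answer comes from the regularity of characteristics. Suppose that $\nabla_pH$ and the data are Lipschitz. Without convexity, the momentum along a characteristic is a bounded martingale plus a bounded drift. In time $\ell$ it typically moves by at most $\ell^{1/2}$, so the characteristic stays within $\ell^{3/2}$ of a line. Samples can therefore be averaged over tubes of width $w$ and duration $w^{2/3}$. Equating the bias $w^\beta$ with the noise $(nw^{d+2/3})^{-1/2}$ gives the effective dimension $d+2/3$.

We prove this upper bound and show that it cannot be improved for $d\ge2$. The mechanism behind the lower bound is that a kink in the terminal payoff lets one player randomize the momentum at almost no cost. That player can then follow a winding reward that no statistical test can detect.

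### 1.1 Related Works

**Statistical Limits of PDE Solvers.** The observation model is that of [1]. The plan of estimating the source in a weak norm and then solving exactly follows Appendix B of that paper. Later minimax results treat gradient descent [2], Bayesian physics-informed networks [3] and regression with approximate PDE constraints [4], for linear equations. Sample complexity bounds for fully nonlinear parabolic equations, in a simulator model, appear in [5]. Convergent algorithms for nonconvex viscous Hamilton–Jacobi equations are given in [6, 7]. We know of no earlier minimax rate for a nonconvex Hamilton–Jacobi equation with a sampled source.

**Martingales and Characteristics.** Our stability bound uses the probabilistic form of Evans's nonlinear adjoint method [10]. The martingale estimate in its proof is Evans's energy estimate. Martingale velocities also appear for the Burgers equation in [11]. Our steering lemma is related to the splitting strategies of Aumann and Maschler [12] and their continuous-time form in [13].

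**Hidden Paths and Moment Matching.** Arias-Castro, Candès, Helgason and Zeitouni [15] proved that a path can be hidden in noise, using the unpredictable paths introduced by Benjamini, Pemantle and Peres [14]. We use these results in Section 3. Section 5 uses moment matching [16] with priors built from Chebyshev polynomials, as in [17].

### 1.2 Contribution

The following results hold under the assumptions of Section 2.

- We prove a stability bound for nonconvex equations in a weak norm defined by path integrals. It yields the rate $n^{-\beta/(2\beta+d+\kappa^*)}$ for all $d\ge1$, $\beta>0$ and $\alpha\in(0,1]$ (Theorem 4.3).
- We prove a matching lower bound for one Hamiltonian $H(p)$ and one nonsmooth terminal datum, both independent of $n$. It is sharp up to a constant for $d\ge4$ and up to logarithms for $d=2,3$ (Theorem 3.1). For $d\ge2$, the worst-case exponent thus beats regression exactly when $\beta>1/2$.
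- For $\beta\ge1$, we show that the quadratic saddle Hamiltonian with a kinked datum is nearly as hard as the worst case with $\alpha=1$ (Theorem 5.1). For $d\ge4$ it is polynomially harder than every convex Hamiltonian in that class.

| Hamiltonian | Source | Residual Bound | Upper Bound | Lower Bound |
|---|---|---|---|---|
| Worst case | $\beta\le\frac12$ | $1$ | $1$ | $1$ |
| Worst case | $\frac12\le\beta\le1$ | $1$ | $\frac{2+2\alpha(1-\beta)}{2+\alpha}$ | $\frac{2+2\alpha(1-\beta)}{2+\alpha}$ |
| Worst case | $\beta\ge1$ | $1$ | $\frac2{2+\alpha}$ | $\frac2{2+\alpha}$ |
| Quadratic saddle | $\beta\ge1$ | $1$ | $\frac23$ | $\frac23-\frac4{(m+1)(m+2)(m+3)}$ |
| Convex | $\beta\ge1$ | $1$ | $\frac1{1+\alpha}$ | not studied |

*Table 1. Values of $\kappa$ in the rate $n^{-\beta/(2\beta+d+\kappa)}$, ignoring logarithms. Lower bounds are for $d\ge2$ and a specific terminal datum. Here $m=\lfloor d/2\rfloor$.*

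## 2. Set-up

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\Omega=[0,1]\times\mathbb T^d$. We consider

$$\partial_tu+H(t,x,\nabla u)+f(t,x)=0\quad\text{in }\Omega,\qquad u(1,\cdot)=g.\tag{2.1}$$

Its solution $u_f$ is the viscosity solution of the initial value problem obtained by reversing time.

### 2.1 Assumptions and Evaluation Metric

Fix $\beta>0$ and $\alpha\in(0,1]$, and put

$$b=\min\{\beta,1\},\qquad \kappa^*=\min\Big\{1,\frac{2+2\alpha(1-b)}{2+\alpha}\Big\}.$$

The source lies in the unit ball $\mathcal F_\beta$ of $C^\beta(\Omega)$, where $C^\beta$ means $C^{\beta-1,1}$ for integer $\beta$. We write $H\in\mathcal H_\alpha$ if $H$ is continuous, differentiable in $p$, and for some $\Lambda\ge1$,

$$|H_p|\le\Lambda,\qquad [H_p]_{C^\alpha(\Omega\times\mathbb R^d)}\le\Lambda,\qquad |H(t,x,p)-H(t,\tilde x,p)|\le\Lambda(1+|p|)|x-\tilde x|.$$

We assume $[g]_{C^b}\le\Lambda$. Constants $c,C$ depend only on $d,\alpha,\beta,\Lambda$, and $n$ is always sufficiently large.

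We use the standard existence, comparison and stability theorems for viscosity solutions [9]. They apply to $H\in\mathcal H_\alpha$ and to every continuous $H=H(p)$. In particular, $u_f$ is monotone and $1$-Lipschitz in each of $f$ and $g$ for the uniform norm.

If $\beta\ge1$ and $H=H(p)$, comparison with translates gives $|\nabla u_f|\le C$. We may then modify $H$ outside a ball without changing any $u_f$. Thus, for $\beta\ge1$, upper bounds for $\mathcal H_1$ also cover quadratic Hamiltonians.

We observe

$$Y_i=f(T_i,X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $(T_i,X_i)$ is uniform on $\Omega$, $\varepsilon_i\sim N(0,1)$, and all these variables are independent. Upper bounds are proved in the uniform norm. Lower bounds are proved for the single value $u_f(0,0)$, so they also hold in the uniform norm.

### 2.2 Estimator Setting

**Path Norm.** For a width $0<w\le1/8$ and an exponent $\kappa\in[1/2,1]$, let $K=\lceil w^{-\kappa}\rceil$. Let $\Gamma$ be the set of Lipschitz curves $\gamma:[0,1]\to\mathbb R^d$ with speed at most $2\Lambda$. Let $\bar\gamma$ be the linear interpolant of $\gamma$ at the times $i/K$, with slopes $v_1,\dots,v_K$. Define the roughness

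$$\rho(\gamma)=\frac1{Kw}\Big(\|\dot\gamma-\dot{\bar\gamma}\|_{L^2}+\frac1K\sum_{i<K}|v_{i+1}-v_i|\Big).$$

For a continuous function $h$ on $\Omega$, set

$$I_h(t,\gamma)=\int_t^1h(s,\gamma(s))\,ds,\qquad \|h\|_\Gamma=\sup_{t\in[0,1],\,\gamma\in\Gamma}\frac{|I_h(t,\gamma)|}{1+\rho(\gamma)}.$$

Note that $\|h\|_\Gamma\le\|h\|_\infty$.

**Empirical Loss Minimization.** Take $w=n^{-1/(2\beta+d+\kappa)}$. Fix a smooth kernel $\Phi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Let $\Phi_w$ be the periodization of $w^{-d}\Phi(\cdot/w)$, and put

$$\hat I(t,\gamma)=\frac1n\sum_{i=1}^nY_i\mathbf 1_{\{T_i\ge t\}}\Phi_w(X_i-\gamma(T_i)),\qquad \mathcal E_n(h)=\sup_{t,\gamma}\frac{|\hat I(t,\gamma)-I_h(t,\gamma)|}{1+\rho(\gamma)}.$$

The ratio is continuous in $\gamma\in H^1$ and left-continuous in $t$, so the supremum is measurable. Let $\hat f$ minimize $\mathcal E_n$ over a fixed finite $w^\beta$-net of $\mathcal F_\beta$ in the uniform norm, chosen inside $\mathcal F_\beta$. Our estimator is $\hat u=u_{\hat f}$.

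Throughout the paper, $R=w^{b-1}\ge1$.

## 3. Lower Bound

**Theorem 3.1 (Lower bound).** *Let $d\ge2$, $\beta>0$ and $\alpha\in(0,1]$. There are $H=H(p)\in\mathcal H_\alpha$ and $g\in C^b(\mathbb T^d)$, independent of $n$, such that*

$$\inf_{\hat U}\sup_{f\in\mathcal F_\beta}\mathbb E|\hat U-u_f(0,0)|\ge c\,n^{-\frac\beta{2\beta+d+\kappa^*}}\times\begin{cases}1,&d\ge4,\\(\log n)^{-C},&d=2,3.\end{cases}$$

*The infimum is over all estimators.*

For an integer $m\le d/2$, write $x=(y,z,x')$ and $p=(q,r,p')$, where $y,z,q,r$ have $m$ coordinates. All our lower bounds use

$$g(x)=\operatorname{dist}(y,\mathbb Z^m)^b$$

and a continuous Hamiltonian $H=H(q,r)$ such that, for some $k:\mathbb R^m\to\mathbb R^m$,

$$H(q,0)=0,\qquad H(q,r)\ge k(q)\cdot r.\tag{3.1}$$

The first condition implies that $u_f=g$ when $f=0$.

Call a right-continuous martingale *simple* if it is defined on a finite probability space and its filtration $(\mathcal G_t)$ changes only at finitely many deterministic times.

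**Lemma 3.2 (Steering).** *Assume (3.1) and $0<w\le1/8$. Let $f$ be smooth, bounded in absolute value by $w^\beta/4$, and independent of $y$ on $\{|y|\le w\}$. For every simple martingale $Q$ in $\mathbb R^m$, with $Z(t)=\int_0^tk(Q(s))\,ds$,*

$$u_f(0,0)\ge\mathbb E\int_0^1f(t,0,Z(t),0)\,dt-\frac{w^\beta}{2R^2}\,\mathbb E|Q(1)|^2.$$

*Proof.* Put $y_0=w^{\beta/b}\le w$ and $a=y_0^{2-b}/2=w^\beta/(2R^2)$. On $D=\{|y|\le y_0\}$, define the random function

$$\varphi(t,x)=Q(t)\cdot y+\mathbb E\Big[-a|Q(1)|^2+\int_t^1f\big(s,0,z+Z(s)-Z(t),x'\big)\,ds\ \Big|\ \mathcal G_t\Big].$$

By Jensen's inequality, on $D$,

$$Q(t)\cdot y-a\,\mathbb E\big[|Q(1)|^2\mid\mathcal G_t\big]\le\frac{|y|^2}{4a}\le\frac{|y|^b}2.$$

Hence $\varphi(1,\cdot)\le g$. On $\partial D$ we have $\varphi\le3w^\beta/4\le u_f$, because $u_f\ge g-w^\beta/4$.

Between jump times, each realization of $\varphi$ is smooth and satisfies $\nabla_y\varphi=Q$ and $\partial_t\varphi+k(Q)\cdot\nabla_z\varphi+f=0$. By (3.1),

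$$\partial_t\varphi+H(\nabla\varphi)+f\ge0,$$

so $\varphi$ is a classical subsolution in reversed time. Comparison on $D$ carries the inequality $\varphi\le u_f$ backward through each such interval.

At a jump time, $\varphi(t-,\cdot)=\mathbb E[\varphi(t,\cdot)\mid\mathcal G_{t-}]$. Since $u_f$ is deterministic, the inequality also passes backward through the jump. Evaluate it at $(0,0)$ and take expectations. ∎

The next lemma lets us prescribe the velocity field $k$.

**Lemma 3.3.** *For every bounded $\alpha$-Hölder map $k$, some $H=H(q,r)\in\mathcal H_\alpha$ satisfies (3.1).*

*Proof.* Let $k_s$ be a standard mollification of $k$ at scale $s$, and let $\omega(s)=\min\{s^\alpha,1\}$. Then $|k_s-k|\le C\omega(s)$. The derivatives of order $l=1,2$ of $(s,q)\mapsto k_s(q)$ are bounded by $Cs^{-l}\omega(s)$.

Set $H_1(q,r)=k_{|r|}(q)\cdot r$, with $H_1(q,0)=0$. Then

$$|\nabla H_1(q,r)-(0,k(q))|\le C\omega(|r|),\qquad |D^2H_1(q,r)|\le C|r|^{\alpha-1}\quad(r\ne0).$$

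Thus $\nabla H_1$ is bounded. It is also $\alpha$-Hölder: for two points at distance $h$, use the second bound if one of them has $|r|\ge2h$, and the first bound otherwise.

Since $\int_0^s\omega\ge s\omega(s)/2$, the function $H=H_1+C_1\int_0^{|r|}\omega(s)\,ds$ satisfies (3.1) for large $C_1$. The added term also has a bounded $\alpha$-Hölder gradient. ∎

We need two further constructions.

**Rounding.** To *round* a number to a coset of $\theta\mathbb Z$ is to replace it at random by one of the two neighboring points of the coset, preserving its mean. The variance is at most $\theta^2/4$. Finitely many roundings at deterministic times produce a simple martingale.

**Tube Functions.** Let $\psi$ be smooth, with $0\le\psi\le1$, equal to one on the unit ball and supported in the ball of radius two. A *tube function* is the periodization of

$$\chi(t)\,\psi(y/w)\,\psi\big((z-z_0-tv)/w\big)\,\psi(x'/w),$$

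where $|v|\le C$, $0\le\chi\le1$ and $|\chi^{(l)}|\le C_lw^{-l}$. Its *axis* is the line $z=z_0+tv$. Its derivatives of order $l$ are $O(w^{-l})$. Hence there is a constant $c_0\in(0,1/4]$ with the following property. Any combination of disjointly supported tube functions with coefficients bounded by

$$\delta=c_0w^\beta$$

lies in $\mathcal F_\beta$ and satisfies the hypotheses of Lemma 3.2.

*Proof of Theorem 3.1.*

**Step 1: parameters.** Take $m=2$ if $d\ge4$, and $m=1$ otherwise. Let $w=2^{-j}$ with $j$ large. Let $\eta$ be a small constant if $m=2$, and let $\eta=j^{-4}$ if $m=1$. Let $\theta=\theta_j$ be the largest power of two not exceeding $\eta w^{(1-\kappa^*)/\alpha}$. In this proof only, put

$$v=\theta^\alpha/4,\qquad K=\lfloor v/(20w)\rfloor,\qquad S_j=w^{(1-\kappa^*)/\alpha-\kappa^*/2}.$$

The definition of $\kappa^*$ gives $S_j=\min\{R,w^{-1/2}\}$, and

$$K\asymp\eta^\alpha w^{-\kappa^*},\qquad K\theta^2\le C\eta^2S_j^2.\tag{3.2}$$

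**Step 2: one Hamiltonian for all scales.** Let $e_0,\dots,e_m$ be the vertices of a regular simplex on the unit sphere of $\mathbb R^m$.

If $m=2$, prescribe

$$k(l\vartheta,\vartheta)=\tfrac14\vartheta^\alpha e_{l\bmod3},\qquad l\in\mathbb Z,\quad\vartheta\in\{1,\tfrac12,\tfrac14,\dots\}.$$

A point at height $\vartheta$ is at distance at least $\vartheta/2$ from every other prescribed point.

If $m=1$, let $W_j=(S_j/j)\,[1,1+j^{-2}]$. For all large $j$, prescribe

$$k(l\theta_j)=\tfrac14\theta_j^\alpha e_{l\bmod2}\qquad\text{whenever }l\theta_j\in W_j.$$

The sequence $S_j$ either equals one or grows geometrically. In both cases, $W_j$ is at distance at least $cj^{-2}\ge\theta_j$ from the other intervals.

In either dimension the prescribed values are bounded and $\alpha$-Hölder. Extend them to a bounded $\alpha$-Hölder map on $\mathbb R^m$, and take $H$ from Lemma 3.3.

**Step 3: hypotheses.** An oriented $K$-step path $\pi$ from the origin in $\mathbb Z^{m+1}$ defines a curve $z_\pi$ from the origin in $\mathbb R^m$. A step in coordinate direction $i\in\{0,\dots,m\}$ becomes motion with velocity $ve_i$ for time $1/K$. These curves stay in $\{|z|\le1/4\}$.

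During the middle half of a time step, the segments belonging to distinct lattice edges are at distance at least $v/(4K)\ge5w$. Attach to each edge $e$ a tube function $\phi_e$ along its segment, supported in that middle half and with $\int\chi\ge1/(4K)$. These functions have disjoint supports. Let

$$f_\pi=\delta\sum_{e\in\pi}\phi_e\in\mathcal F_\beta.$$

**Step 4: separation.** Start $Q$ at $(0,\theta)$ if $m=2$, and at the midpoint of $W_j$ if $m=1$. At the beginning of each step of $\pi$ in direction $i$, round the first coordinate of $Q$ to $\theta(i+(m+1)\mathbb Z)$.

If $m=2$, then $Z=z_\pi$ surely, and $\mathbb E|Q(1)|^2\le C\eta^2R^2$ by (3.2).

If $m=1$, Doob's inequality bounds the probability that $Q$ leaves $W_j$ by $CK\theta^2/|W_j|^2\le Cj^{-2}$. So $Z=z_\pi$ with probability at least $1/2$. In this case $\mathbb E|Q(1)|^2\le Cj^{-2}R^2$.

Since $f_\pi\ge0$, Lemma 3.2 gives, for $\eta$ small and $j$ large,

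$$u_{f_\pi}(0,0)\ge\delta/8-\delta/16=\delta/16\qquad\text{for every }\pi.$$

For $f=0$ the value is $g(0)=0$.

**Step 5: indistinguishability.** Draw $\pi$ from the law in Lemma A.1. Let $\mathsf L_\pi$ be the likelihood ratio of the data under $f_\pi$ against $f=0$. If $\pi$ and $\pi'$ share $N$ edges, then

$$\mathbb E_0[\mathsf L_\pi\mathsf L_{\pi'}]=\Big(\int_\Omega e^{f_\pi f_{\pi'}}\Big)^n\le\exp\Big(2n\int_\Omega f_\pi f_{\pi'}\Big)\le e^{\mu N},$$

where

$$\mu=Cn\delta^2w^d/K\le C\eta^{-\alpha}nw^{2\beta+d+\kappa^*}.$$

Choose $j$ so that $nw^{2\beta+d+\kappa^*}$ is comparable to a sufficiently small constant if $m=2$, and to $(\log n)^{-9}$ if $m=1$. Lemma A.1 then gives $\mathbb Ee^{\mu N}\le2$.

The mixture therefore has $\chi^2$-divergence at most one from the null law, and total variation distance at most $1/2$. By Step 4, every estimator has an error of at least $\delta/32$ with probability at least $1/4$ under one of the two laws. ∎

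## 4. Upper Bound

### 4.1 Proof Sketch

The error is controlled in two steps. First, we show that $f\mapsto u_f$ is Lipschitz for the path norm, up to an additive error $w^\beta$. The reason is that the derivative of this map is an average of path integrals over curves of bounded mean roughness. Second, we bound the empirical error on curves of roughness at most $s$ and apply a peeling argument in $s$.

### 4.2 Bounding the Solution Error by the Path Norm

**Theorem 4.1 (Path stability).** *Let $H\in\mathcal H_\alpha$ and $[g]_{C^b}\le\Lambda$. Assume one of the following:*

*(a) $\kappa=\kappa^*$;*

*(b) $\beta\ge1$, $H$ is convex in $p$, and $\kappa=1/(1+\alpha)$.*

*Then, for all $0<w\le1/8$ and $f_0,f_1\in\mathcal F_\beta$,*

$$\|u_{f_1}-u_{f_0}\|_\infty\le C\big(\|f_1-f_0\|_\Gamma+w^\beta\big).$$

*Proof.* For $\gamma\in\Gamma$, let $\Delta_\gamma(s)=\int_0^{1-s}|\dot\gamma(t+s)-\dot\gamma(t)|^2dt$. Write the variance of $\dot\gamma$ on each block as a double integral, and apply the Cauchy–Schwarz inequality to the differences of block means. This gives

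$$Kw\,\rho(\gamma)\le\Big(K\int_0^{1/K}\Delta_\gamma(s)\,ds\Big)^{1/2}+\Delta_\gamma(1/K)^{1/2}.\tag{4.1}$$

If $\beta<1$, mollify $f_0,f_1,g$ in $x$ at scale $w$. This changes the data, the solutions and the path norm by at most $Cw^\beta$. In all cases the data are now $CR$-Lipschitz in $x$.

By a further mollification at an arbitrarily small scale and stability of viscosity solutions, we may assume that $H,f_0,f_1,g$ are smooth. The bounds on $H_p$ are preserved, and $|H_x|\le C(1+|p|)$. Put $h=f_1-f_0$.

*Case (a).* For $\nu\in(0,1]$ and $\lambda\in[0,1]$, let $u^\lambda$ solve

$$\partial_tu^\lambda+H(t,x,\nabla u^\lambda)+\nu\Delta u^\lambda+f_\lambda=0,\qquad u^\lambda(1,\cdot)=g,$$

where $f_\lambda=f_0+\lambda h$. This semilinear parabolic problem has a smooth solution that depends smoothly on $\lambda$.

Fix $(t_0,x_0)$. With $B$ a Brownian motion, define

$$d\mathcal X_t=V_t\,dt+\sqrt{2\nu}\,dB_t,\qquad \mathcal X_{t_0}=x_0,$$

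$$P_t=\nabla u^\lambda(t,\mathcal X_t),\qquad V_t=H_p(t,\mathcal X_t,P_t).$$

Differentiate the equation in $\lambda$ and in $x$, and apply Itô's formula. We obtain

$$\partial_\lambda u^\lambda(t_0,x_0)=\mathbb E\int_{t_0}^1h(t,\mathcal X_t)\,dt,\qquad dP_t=-(H_x+\nabla f_\lambda)\,dt+dM_t,\tag{4.2}$$

where $M$ is a martingale with $M_{t_0}=0$. Taking expectations in the second identity and using Gronwall's inequality gives $\|\nabla u^\lambda\|_\infty\le CR$. Thus $P$ and its drift are bounded by $CR$, and hence so is $M$. These bounds do not depend on $\nu$.

Extend $\mathcal X,P,M,V$ to $t<t_0$ by their values at $t_0$. Orthogonality of martingale increments gives

$$\int_0^{1-s}\mathbb E|M_{t+s}-M_t|^2dt=\int_0^{1-s}\big(\mathbb E|M_{t+s}|^2-\mathbb E|M_t|^2\big)dt\le s\,\mathbb E|M_1|^2\le CR^2s.$$

The bound $CR^2s$ therefore holds for the increments of $P$ as well. Also $\mathbb E|\mathcal X_{t+s}-\mathcal X_t|^2\le Cs$.

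Let $\gamma(t)=x_0+\int_{t_0}^tV_s\,ds$, a random element of $\Gamma$. Since $H_p$ is bounded and $\alpha$-Hölder, Jensen's inequality yields

$$\mathbb E\Delta_\gamma(s)\le C\min\{1,(R^2s)^\alpha\}.$$

By (4.1),

$$\mathbb E\rho(\gamma)\le\frac{C\min\{1,R^\alpha K^{-\alpha/2}\}}{Kw}\le C.$$

The last inequality holds because $Kw\ge1$ when $\kappa^*=1$, and $K^{1+\alpha/2}w\ge R^\alpha$ otherwise.

Finally, $\mathbb E|\mathcal X_t-\gamma(t)|\le C\sqrt\nu$ for $t\ge t_0$. So (4.2) gives

$$|\partial_\lambda u^\lambda(t_0,x_0)|\le\|h\|_\Gamma\,\mathbb E[1+\rho(\gamma)]+CR\sqrt\nu.$$

Integrate in $\lambda$ and let $\nu\to0$.

*Case (b).* Replace $H$ by $H+\nu|p|^2$, and let $L$ be its Legendre transform. The solution with source $f_i$ is

$$u_i(t_0,x_0)=\max_{\gamma(t_0)=x_0}\Big\{g(\gamma(1))+\int_{t_0}^1\big[f_i(t,\gamma)-L(t,\gamma,\dot\gamma)\big]dt\Big\}.$$

A maximizer satisfies Hamilton's equations [21, Chapter 6]:

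$$\dot\gamma=H_p+2\nu P,\qquad \dot P=-(H_x+\nabla f_i),\qquad P(1)=\nabla g(\gamma(1)).$$

Thus $|P|+|\dot P|\le C$, and $\dot\gamma$ is $\alpha$-Hölder with constant $C$. Extend $\gamma$ affinely to $t<t_0$. For small $\nu$ it lies in $\Gamma$, and (4.1) gives $\rho(\gamma)\le CK^{-1-\alpha}/w\le C$.

Using the maximizer for each source as a competitor for the other gives $|u_1-u_0|\le C\|h\|_\Gamma$. Let $\nu\to0$. ∎

### 4.3 Bounding the Local Complexity

**Lemma 4.2.** *For $\kappa\in[1/2,1]$ and $w=n^{-1/(2\beta+d+\kappa)}$, the true source $f\in\mathcal F_\beta$ satisfies $\mathbb E\,\mathcal E_n(f)\le Cw^\beta$.*

*Proof.* By periodicity we may assume $\gamma(0)\in[0,1]^d$. For $s\ge1$, let $\Gamma_s$ be the set of such curves with $\rho(\gamma)\le s$.

*Covering the curves.* We claim that the covering number satisfies

$$\log\mathcal N(\epsilon w,\Gamma_s,\|\cdot\|_\infty)\le CsK/\epsilon,\qquad0<\epsilon\le1.\tag{4.3}$$

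Replace each node of $\bar\gamma$ by the nearest point of a grid of mesh $c\epsilon w$. The first two nodes have at most $(C/(\epsilon w))^{2d}$ possible values, and $\log(1/w)\le CK$.

The norms of the second differences of the original nodes sum to at most $sKw$. In grid units, the new second differences therefore form an integer vector with at most $dK$ entries and $\ell^1$-norm at most $CsK/\epsilon$. There are at most $e^{CsK/\epsilon}$ such vectors.

The remainder $\gamma-\bar\gamma$ vanishes at zero and has derivative of $L^2$-norm at most $sKw$. Lemma A.3(i) covers these remainders at radius $\epsilon w/2$ with entropy $CsK/\epsilon$. This proves (4.3).

*The localized process.* Consider

$$h_{t,\gamma}(T,X,Y)=w^dY\mathbf 1_{\{T\ge t\}}\Phi_w(X-\gamma(T)).$$

The Bernstein norm of Lemma A.3(ii) satisfies $\|h\|_B^2\le\mathbb E[h^2e^{|h|}]$. Since $Y$ is conditionally Gaussian with bounded mean, $\|h_{t,\gamma}\|_B\le Cw^{d/2}$.

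If $\|\gamma-\gamma_0\|_\infty\le\epsilon w$ and $t\in[t_0,t_0+\epsilon^2]$, then

$$|h_{t,\gamma}-h_{t_0,\gamma_0}|\le C|Y|\big(\epsilon+\mathbf 1_{\{t_0\le T\le t_0+\epsilon^2\}}\big)\mathbf 1_{\{\operatorname{dist}(X,\gamma_0(T))\le2w\}}.$$

The right side has Bernstein norm at most $C\epsilon w^{d/2}$. By (4.3), the bracketing integral of the class indexed by $[0,1]\times\Gamma_s$ is at most $Cw^{d/2}\sqrt{sK}$. Since $K/(nw^d)\le2w^{2\beta}$, Lemma A.3(ii) gives

$$\mathbb E\sup_{t,\,\gamma\in\Gamma_s}|\hat I-\mathbb E\hat I|\le C\Big(\sqrt{\frac{sK}{nw^d}}+\frac{sK}{nw^d}\Big)\le C\big(w^\beta\sqrt s+w^{2\beta}s\big).$$

*Peeling.* Every curve has $\rho(\gamma)\le C/w$. Splitting $\Gamma$ according to the dyadic size of $1+\rho$ gives

$$\mathbb E\sup_{t,\gamma}\frac{|\hat I-\mathbb E\hat I|}{1+\rho(\gamma)}\le C\sum_{0\le i\le C\log(1/w)}\big(2^{-i/2}w^\beta+w^{2\beta}\big)\le Cw^\beta.$$

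The moment conditions on $\Phi$ give $|\mathbb E\hat I-I_f|\le Cw^\beta$ uniformly, which completes the proof. ∎

### 4.4 Final Upper Bound

**Theorem 4.3 (Upper bound).** *Let $d\ge1$, $\beta>0$, $H\in\mathcal H_\alpha$ and $[g]_{C^b}\le\Lambda$. The estimator of Section 2.2 with $\kappa=\kappa^*$ satisfies*

$$\sup_{f\in\mathcal F_\beta}\mathbb E\|\hat u-u_f\|_\infty\le Cn^{-\frac\beta{2\beta+d+\kappa}}.$$

*If $\beta\ge1$ and $H$ is convex in $p$, the same statement holds with $\kappa=1/(1+\alpha)$.*

*Proof.* The net contains a function within $w^\beta$ of $f$, so $\mathcal E_n(\hat f)\le\mathcal E_n(f)+w^\beta$. Hence

$$\|\hat f-f\|_\Gamma\le\mathcal E_n(\hat f)+\mathcal E_n(f)\le2\mathcal E_n(f)+w^\beta.$$

Apply Theorem 4.1 and Lemma 4.2. ∎

**Remark.** For $d\ge4$, Theorems 3.1 and 4.3 show that the worst-case sample size for accuracy $\epsilon$ is of exact order $\epsilon^{-2-(d+\kappa^*)/\beta}$. The fitted source $\hat f$ depends on $H$ and $g$ only through $\alpha$ and $\Lambda$. One fit therefore serves all equations with the same bounds.

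## 5. The Quadratic Saddle Hamiltonian

The Hamiltonian in Theorem 3.1 oscillates at every scale. We now show that most of the difficulty is already present for

$$H(p)=q\cdot r=\tfrac14|q+r|^2-\tfrac14|q-r|^2,$$

the Hamiltonian of a game in which both players have quadratic control costs.

**Theorem 5.1.** *Let $d\ge2$, $m=\lfloor d/2\rfloor$ and $\beta\ge1$. For $H=q\cdot r$ and $g=\operatorname{dist}(y,\mathbb Z^m)$,*

$$\inf_{\hat U}\sup_{f\in\mathcal F_\beta}\mathbb E|\hat U-u_f(0,0)|\ge(\log n)^{-C}\,n^{-\frac\beta{2\beta+d+\kappa_m}},\qquad \kappa_m=\frac23\Big(1-\binom{m+3}3^{-1}\Big).$$

The first values are $\kappa_1=1/2$, $\kappa_2=3/5$ and $\kappa_3=19/30$. Theorem 4.3 gives the upper bound with $\kappa=2/3$.

Here $k(q)=q$, so the velocity itself is a martingale and cannot be made to follow a prescribed winding path. We must provide tubes for many velocities while keeping their supports disjoint. To do this, we let the position record the velocity. Coordinate $j$ is steered on its own time scale, and its position stores the recent velocity changes of coordinates $1,\dots,j-1$.

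*Proof.*

**Step 1: scales.** Define $w$ by $nw^{2\beta+d+\kappa_m}=(\log n)^{-2m-5}$, and put $\bar w=w(\log n)^{2m+4}$. Let $J=\lceil\log n\rceil$, and let $A\asymp J^2$ be a power of two.

For $1\le j\le m+1$, set $a_j=\binom{j+2}3/\binom{m+3}3$. Let $\tau_j$ be the largest power of four not exceeding $\bar w^{2(1-a_j)/3}$. Thus $\tau_{m+1}=1$ and $\tau_1\asymp\bar w^{\kappa_m}$. Put $\theta_j=\sqrt{\tau_j}/A$, and for $j\le m$ define

$$L_j=\theta_j\tau_j,\qquad D_j=\frac{\theta_{j+1}}{\theta_j},\qquad N_1=J,\qquad N_j=(2AD_j+1)^{j-1}\quad(j\ge2).$$

For large $n$, the numbers $D_j$ and $1/L_j$ are even integers. The identity $j(a_{j+1}-a_j)=3a_j$ gives $D_j^j\asymp\tau_j^{3/2}/\bar w$. Consequently,

$$\frac{AD_jN_jw}{L_j}\le CJA^{m+1}\frac w{\bar w}\le\frac C{\log n}.\tag{5.1}$$

Call $[0,1)$ the *cruise* of level $m+1$. Divide each cruise of level $j+1$ into consecutive pairs of intervals of length $\tau_j$. The first interval of a pair is a *maneuver* of level $j$, and the second is a cruise of level $j$. The cruises of level one have total length $2^{-m}$. For a time $t$ in one of them, let $t_j$ be the start of the level-$j$ cruise containing $t$.

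Let $G$ be the set of times in level-one cruises, at distance at least $w$ from their endpoints, such that

$$\operatorname{dist}\big(l\theta_j(t-t_j),L_j\mathbb Z\big)\ge15wN_j\qquad(1\le j\le m,\ 1\le l\le2AD_j).\tag{5.2}$$

On a level-$j$ cruise, $l(t-t_j)/\tau_j$ is uniform modulo one. By (5.1) and $w/\tau_1\to0$, we get $|G|\ge2^{-m-1}$.

Let $\chi$ be $\mathbf 1_G$ mollified at scale $w/2$. Then $\int\chi=|G|$. Since $l\theta_j\le2$, inequality (5.2) holds on the support of $\chi$ with $10$ in place of $15$.

**Step 2: disjoint tubes.** For $j\ge2$, fix a bijection

$$c\mapsto\big(\mathsf n_{j,i}(c)\big)_{i<j}$$

from $\{1,\dots,N_j\}$ onto $\{-AD_j,\dots,AD_j\}^{j-1}$. A *label* is a family of integers $(c_j,l_j)_{j\le m}$ with $1\le c_j\le N_j$ and $|l_j|\le AD_j$. Its velocity has coordinates

$$v_i=\theta_il_i+\sum_{j>i}\theta_j\mathsf n_{j,i}(c_j),\tag{5.3}$$

and $|v_i|\le m$. For each level-one cruise $I$, each label, and all integers $0\le h_j<1/L_j$, take the tube function with time profile $\chi\mathbf 1_I$ and axis

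$$z_j=5wc_j+L_jh_j+(t-t_j)v_j,\qquad j=1,\dots,m.\tag{5.4}$$

These tubes have disjoint supports. Indeed, $L_j\ge10wN_j$ by (5.1), so tubes with the same label are separated. For different labels, let $j$ be the largest index at which they differ. By (5.3), the $j$th coordinates of their axes differ modulo $L_j$ by

$$5w(c_j-c_j')+(l_j-l_j')\theta_j(t-t_j).$$

If $l_j=l_j'$, this is at distance at least $5w$ from $L_j\mathbb Z$. Otherwise, on the support of $\chi$, the distance is at least $10wN_j-5wN_j\ge5w$.

Denote the tube functions by $\phi_a$. There are at most $n^C$ of them.

**Step 3: two priors.** Let $f_\xi=\delta\sum_a\xi_a\phi_a$. Under prior $i\in\{0,1\}$, the $\xi_a$ are independent with the law $\Pi_i$ of Lemma A.2. Call a tube *marked* if $\xi_a=J^{-2}$.

The expected number of design points in a tube is at most $Cn\tau_1w^d\le Cw^{-2\beta}/\log n$. By the Chernoff bound, with probability at least $1-1/n$ every tube contains at most $w^{-2\beta}$ points.

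Condition on such a design. Because the supports are disjoint, the data reduce to independent variables $\mu_a\xi_a+N(0,1)$, where

$$\mu_a^2=\delta^2\sum_i\phi_a(T_i,X_i)^2\le1.$$

By Lemma A.2, the total variation distance between the two laws of the data is at most

$$\frac1n+n^C\Big(\sum_{l>J}\frac1{l!}\Big)^{1/2}\le\frac2n.\tag{5.5}$$

Under prior $0$ we have $f_\xi\le0$, and hence $u_{f_\xi}(0,0)\le0$.

**Step 4: a martingale that follows marked tubes.** Fix $\xi$. Start from $Q=0$ and $Z=0$, with $\dot Z=Q$. Let $Q^{[j]}$ be the value of $Q$ on completion of the most recent level-$j$ maneuver, and set $Q^{[m+1]}=0$. A level-$j$ maneuver consists of three operations.

1. At its start, round $Q_1,\dots,Q_{j-1}$ to $\theta_j\mathbb Z$. If $j\ge2$, choose $c_j$ so that $\theta_j\mathsf n_{j,i}(c_j)=Q_i-Q_i^{[j+1]}$ for all $i<j$. If this is impossible, declare an *overflow* and put $c_j=1$. The choice of $c_1$ is described below.
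2. Still at its start, round $Q_j$ to the coset of $\theta_j\mathbb Z$ that makes $Z_j\in5wc_j+L_j\mathbb Z$ at the end of the maneuver.
3. At its end, round $Q_j$ to $\theta_j\mathbb Z$ and put $l_j=(Q_j-Q_j^{[j+1]})/\theta_j$. Declare an overflow if $|l_j|>AD_j$.

The lattices are nested, so the differences in operations 1 and 3 are integer multiples of $\theta_j$. Coordinate $Q_j$ is constant throughout the following level-$j$ cruise.

Fix a level-one cruise $I$. Suppose there is no overflow in the $m$ maneuvers that immediately precede the cruises containing $I$. By telescoping, $Q$ equals the velocity (5.3) during $I$. Thus $Z$ follows one of the axes (5.4).

At the start of a level-one maneuver, each possible value of $c_1$ leads to at most four tubes, since two roundings remain. Choose a value for which all these tubes are marked, if one exists, and choose $c_1=1$ otherwise. For every fixed $\xi$, this defines a simple martingale.

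A level-$i$ maneuver contributes variance at most $C\tau_i/A^2$. The total variance accumulated within a level-$(j+1)$ cruise is therefore at most $C\theta_{j+1}^2$. In particular,

$$\mathbb E|Q(1)|^2\le CA^{-2}.$$

An overflow at level $j$ requires a displacement greater than $A\theta_{j+1}$ from $Q^{[j+1]}$. By Chebyshev's inequality, the probability of an overflow affecting $I$ is at most $CA^{-2}$.

Now draw $\xi$ from prior $1$. The coefficients attached to $I$ are independent of the history before its maneuver. Different values of $c_1$ lead to different tubes, and each tube is marked with probability at least $1/4$. The probability that no suitable $c_1$ exists is thus at most $(1-4^{-4})^J$.

It follows that, with probability $1-O(J^{-4})$, the curve $Z$ follows the axis of a marked tube during $I$. On that event $f_\xi(t,0,Z(t),0)=\delta J^{-2}\chi(t)$ on $I$. In every case $f_\xi\ge-\delta$. Lemma 3.2, with $R=1$, gives

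$$\mathbb E_1u_{f_\xi}(0,0)\ge\delta J^{-2}|G|-C\delta J^{-4}-Cw^\beta A^{-2}\ge cw^\beta J^{-2}.$$

**Step 5: conclusion.** Since $|u_{f_\xi}(0,0)|\le\delta$, we may truncate any estimator to $[-\delta,\delta]$. By (5.5), its expectations under the two priors differ by at most $4\delta/n$. The expectations of the target differ by at least $cw^\beta J^{-2}$. The sum of the two Bayes risks is therefore at least $cw^\beta J^{-2}-4\delta/n$, which proves the theorem. ∎

## 6. Conclusion and Discussion

**Conclusion.** For $d\ge2$, we determined the worst-case exponent for solving (2.1) from noisy samples when $H\in\mathcal H_\alpha$. For $\beta\ge1$ and $d\ge4$, a quadratic game with a kinked terminal payoff needs polynomially more samples than any convex problem in $\mathcal H_1$ with Lipschitz terminal data.

**Discussion and Future Work.**

- We prove no lower bound for $d=1$, and a logarithmic gap remains for $d=2,3$.
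- For the quadratic saddle in a fixed dimension, the exact value of $\kappa$ in $[\kappa_m,2/3]$ remains open. The convex bound is included for comparison and is not claimed to be sharp.
- Our lower bounds use nonsmooth terminal data. We do not know whether smooth terminal data allow a better worst-case rate.
- The estimator uses the values of $\alpha$, $\beta$ and $\Lambda$, and we have not studied its computational cost.

## Appendix A. Preliminaries on Tools

An oriented lattice path increases one coordinate by one at each step. Below, $N$ is the number of edges shared by two independent oriented $K$-step paths from the origin with the same law.

**Lemma A.1 (Unpredictable paths).**

*(i) There is $\mu_0>0$ such that, for every $K$, some law on these paths in $\mathbb Z^3$ has $\mathbb Ee^{\mu_0N}\le2$.*

*(ii) For every large $K$, some law on these paths in $\mathbb Z^2$ has $\mathbb Ee^{N/(\log K)^4}\le2$.*

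Part (i) follows by truncation from the law on infinite paths with exponential intersection tails constructed in [14]. Part (ii) is the second-moment estimate of [15, Section 2.2.2] with signal level $(\log K)^{-2}$.

**Lemma A.2 (Moment matching).** *For $J\ge1$ there are probability measures $\Pi_0$ on $[-1,0]$ and $\Pi_1$ on $[-1,0]\cup\{J^{-2}\}$ with the same first $J$ moments and with $\Pi_1\{J^{-2}\}\ge1/4$. For $|\mu|\le1$, the laws of $\mu\xi+N(0,1)$ under $\xi\sim\Pi_0$ and $\xi\sim\Pi_1$ are within total variation distance $(\sum_{l>J}1/l!)^{1/2}$.*

*Proof.* Let $x_0,\dots,x_J$ be the extremal points in $[-1,0]$ of the Chebyshev polynomial $T_J(1+2x)$. Let $\lambda_i$ be the Lagrange weights for evaluation at $J^{-2}$. Their signs alternate, so

$$\sum_i|\lambda_i|=T_J(1+2J^{-2})\le\cosh2<4.$$

The measures $\sum_i\lambda_i^+\delta_{x_i}$ and $\delta_{J^{-2}}+\sum_i\lambda_i^-\delta_{x_i}$ agree on polynomials of degree at most $J$. Their common mass is at most four, and normalizing gives $\Pi_0$ and $\Pi_1$.

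Relative to the standard Gaussian law, each mixture has density $\sum_l\mu^l\,\mathbb E[\xi^l]\,\mathrm{He}_l/l!$, where $\mathrm{He}_l$ are the Hermite polynomials. The squared $L^2$-distance between the two densities is at most $4\sum_{l>J}1/l!$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Lemma A.3 (Entropy tools).**

*(i) [19] The set of $h:[0,1]\to\mathbb R^d$ with $h(0)=0$ and $\|\dot h\|_{L^2}\le1$ satisfies $\log\mathcal N(\epsilon,\cdot,\|\cdot\|_\infty)\le C/\epsilon$ for all $\epsilon>0$.*

*(ii) [20, Lemma 3.4.3] Let $\|h\|_B^2=2\,\mathbb E(e^{|h|}-1-|h|)$. Suppose that $\|h\|_B\le\sigma$ on a class $\mathcal A$, and let*

$$\mathcal J=\int_0^\sigma\sqrt{1+\log\mathcal N_{[\,]}(\epsilon,\mathcal A,\|\cdot\|_B)}\,d\epsilon,$$

*where $\mathcal N_{[\,]}$ is the bracketing number. The empirical mean $\mathbb E_n$ of $n$ independent, identically distributed observations satisfies*

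$$\mathbb E\sup_{h\in\mathcal A}|\mathbb E_nh-\mathbb Eh|\le C\Big(\frac{\mathcal J}{\sqrt n}+\frac{\mathcal J^2}{n\sigma^2}\Big).$$
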